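\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{thmA}{Theorem A}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{A Sharp Threshold for Distinguishing the Hub Model from Its Null Model When Groups Contain Many Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hub model for grouped data, each group is formed by one of $k$ leaders, who always attends it. Zhao, Bickel and Weko (2020) proved identifiability for an asymmetric version of this model and linked it to a null model in which nodes attend independently. We determine how many groups are needed to tell the two apart. Suppose that the set of leaders is known, and that each leader is the hub with probability at least $c/k$ and attends with probability at most $p$, where $k^{\epsilon-1}\le p\le 1-\epsilon$ and $c,\epsilon>0$ are fixed. Nothing else is assumed about the network. As $k\to\infty$, the minimax threshold is $k^3p^2/\{c^2(1-p)^2\}$ groups, including the constant. The lower bound comes from hub models, built from Laguerre polynomials, that imitate independent attendance. A polynomial-time test attains it. We also allow hubless groups, in which each leader again attends with probability at most $p$. With $\theta=c(1-p)/(kp)$, the threshold is unchanged if their fraction is $o(\theta/\log k)$, whereas a fraction $\theta$ can make the hubs undetectable at every sample size.
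\end{abstract}

\section{INTRODUCTION}

Many studies of human and animal societies record who was seen together and do not record the ties themselves. Before a network is fitted to such \textit{grouped data}, one would like evidence that there is a network to fit. It is therefore customary to test whether the groups could have arisen by chance; see, for example, \citet{bejder}.

The \textit{hub model} of \citet{zw} offers a specific alternative to chance. Each group has an unobserved \textit{hub}, who attends it and invites the other nodes independently. The $k$ nodes that can be hubs are called \textit{leaders}, and the rest are called \textit{followers}. \citet{zbw} removed the requirement that ties be symmetric and proved identifiability and consistency. They also pointed out that the model cannot degenerate to the \textit{null model} of independent attendance, and they added a \textit{null component} of hubless groups to join the two.

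Their arguments rely on groups with very few leaders. Identifiability is derived from groups with at most two leaders, starting from the empty group when there is a null component. Consistency for growing $k$ assumes that one leader invites another with probability at most $c_0/k$, so that groups with a single leader are common. If $c_0$ grows, such groups can become exponentially rare. It is then unclear whether a sample of polynomial size shows any trace of the hubs.

The first aim of this paper is to find how far the separation between the two models can be made quantitative. Let each leader be the hub with probability at least $c/k$ and attend with probability at most $p$, where $k^{\epsilon-1}\le p\le1-\epsilon$. This range covers every polynomial rate of growth of $c_0\approx kp$. Put
\begin{equation}\label{eq:Tstar}
\theta=\frac{c(1-p)}{kp},\qquad T_*=\frac{k}{\theta^2}=\frac{k^3p^2}{c^2(1-p)^2}.
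\end{equation}
For every fixed $\delta>0$, we prove that no test based on $(1-\delta)T_*$ groups is uniformly consistent against these hub models, and that $(1+\delta)T_*$ groups are enough. For example, if all leaders are equally likely to be the hub and each attends at most half of the groups, the threshold is $k^3$. The result concerns the worst case over networks. In particular, the followers are not assumed to be informative.

The threshold has a simple origin. The rule that a hub attends its own group forces some linear combination of the leaders' attendance indicators to have a variance deficit of relative size $\theta$. We construct hub models in which the direction of this deficit is hidden and the other departures from independence are too weak to give a consistent test. We then show that no hub model in the class can conceal the deficit beyond $T_*$ groups.

The second aim is to find how large a null component must be to remove the separation. Assume that the bound $p$ also applies within hubless groups. If their fraction is $o(\theta/\log k)$, the threshold is still $T_*$. If it is $\theta$, the data can follow the null model exactly, although almost every group has a hub.

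We briefly review related work. \citet{he} extend \citet{zbw} with a penalized likelihood method for choosing the set of leaders. For general mixtures of $k$ Bernoulli products, identifying the parameters can require exponentially many observations in $k$ \citep{gordon}. We are not aware of an earlier minimax result for testing the null model against the hub model. The closest results concern Gaussian data. The form $k/\theta^2$ is that of the spectral transition of \citet{bbp}. Contiguity below this transition was studied by \citet{omh} and by \citet{perry}, who include negative spikes and whose second moment strategy we follow. \citet{caima} give the minimax rate for covariance testing in Frobenius norm. These results do not settle our problem. Binary data may reveal a hub through moments of any order, and our alternative places no rank restriction on the deviation of the covariance from a diagonal matrix. To analyze our test we use the matrix concentration theory of \citet{bvh} and \citet{bcsv}.

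Section \ref{sec:asym} treats the asymmetric hub model and Section \ref{sec:null} treats the model with a null component. Each gives the setup, a lower bound and a test, in that order. Section \ref{sec:summary} discusses the results and what remains open. Most proofs are deferred to the Appendix.

\section{THE ASYMMETRIC HUB MODEL}\label{sec:asym}

\subsection{Model setup}

There are $n\ge k$ nodes, of which $1,\dots,k$ are the leaders. Our $k$ is the $n_L$ of \citet{zbw}. We observe $T$ independent copies of a group $G\in\{0,1\}^n$. Under the asymmetric hub model,
\[
\P(G=g)=\sum_{i=1}^k\rho_i\prod_{j=1}^nA_{ij}^{g_j}(1-A_{ij})^{1-g_j},\qquad A_{ii}=1,
\]
where $\rho$ is a probability vector and $A_{ij}\in[0,1]$. Under the null model, the $G_j$ are independent with means $\pi_j$.

Fix $c\in(0,1]$ and $\epsilon\in(0,1/2)$. All limits are taken as $k\to\infty$, with $n$ arbitrary. Throughout, $p=p_k$ satisfies
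\begin{equation}\label{eq:range}
k^{\epsilon-1}\le p\le1-\epsilon,
\end{equation}
$q=1-p$, and $\theta$ and $T_*$ are given by \eqref{eq:Tstar}. Let $\cN$ be the class of null models with $\pi_j\le p$ for $j\le k$. Let $\cH$ be the class of asymmetric hub models such that, for $i=1,\dots,k$,
\begin{enumerate}[label=(\roman*)]
\item $\rho_i\ge c/k$;
\item $\P(G_i=1)\le p$.
\end{enumerate}
The minimax risk is
\[
\cR_T(\cH)=\inf_\phi\Big\{\sup_{\cN}\E\phi+\sup_{\cH}\E(1-\phi)\Big\},
\]
where the infimum is over possibly randomized tests $\phi$ based on $T$ groups.

It is convenient to standardize the leaders' coordinates. For $j\le k$, put
\[
\alpha=\sqrt{q/p},\qquad x_j=\frac{G_j-p}{\sqrt{pq}}\in\{\alpha,-1/\alpha\},\qquad a_{ij}=\frac{A_{ij}-p}{\sqrt{pq}}.
\]
Let $a_i=(a_{i1},\dots,a_{ik})^\top$, $\mu=\E x=\sum_i\rho_ia_i$ and $M=\sum_i\rho_ia_ia_i^\top$. We write $H^\circ$ for a matrix $H$ with its diagonal set to zero, so that $\E(xx^\top)^\circ=M^\circ$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$.

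The following lemma explains the role of $\theta$. Its proof is a rank argument of the kind familiar in factor analysis \citep{guttman}.

\begin{lemma}\label{lem:spike}
In every asymmetric hub model with $\min_i\rho_i\ge c/k$, we have $\lambda_{\min}(M^\circ)\le|\mu|^2-\theta$.
\end{lemma}

\begin{proof}
The $k$ vectors $a_i-\mu\in\mathbb R^k$ are linearly dependent, so some unit vector $w$ is orthogonal to all of them. Then $w^\top Mw=\langle w,\mu\rangle^2\le|\mu|^2$. Since $A_{jj}=1$, we also have $M_{jj}\ge\rho_j\alpha^2\ge\theta$ for every $j$. Hence $w^\top M^\circ w\le|\mu|^2-\theta$.
\end{proof}

If every leader attends with probability exactly $p$, the lemma says that the leaders' correlation matrix has an eigenvalue at most $1-\theta$.

\subsection{A lower bound under the hub model}

\begin{thm}\label{thm:lower}
Assume \eqref{eq:range}.
\begin{enumerate}[label=(\roman*)]
\item If $\limsup T/T_*<1$, then $\liminf\cR_T(\cH)>0$.
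\item If $T/T_*\to0$, then $\cR_T(\cH)\to1$.
\end{enumerate}
Both statements remain true for a suitable simple null hypothesis, with the alternative restricted to models that have $0<A_{ij}\le p$ for all distinct leaders $i,j$.
\end{thm}

We make two remarks before describing the construction. First, the bound is not caused by a failure of identifiability. If $n>k$, perturb one follower's column in our examples by distinct amounts smaller than $1/(kT)$. The models then satisfy the identifiability conditions in Theorem 1 of \citet{zbw}, while the law of the sample moves by at most $1/k$ in total variation. Second, the bound also limits estimation. Below $T_*$, no procedure can be uniformly consistent over $\cN\cup\cH$ for the fraction of groups that have a hub, or for the set of nodes that serve as hubs. Either would give a consistent test.

The construction exploits asymmetry. Suppose that $\rho$ is uniform and all leaders attend with probability $p$. If ties between leaders are symmetric, the vector $w$ in Lemma \ref{lem:spike} can be taken to be constant, so the deficit shows in the number of leaders per group. With asymmetric ties we can move $w$ to an unknown vector of signs. The difficulty is to do this without leaving a stronger signal in the higher moments.

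Let $r=\lceil1/\epsilon\rceil+1$, and let $e_0=1$, $e_1=1-\tau$, \dots, $e_r$ be the Laguerre polynomials in $\tau$. We need two classical facts \citep{szego}. These polynomials satisfy
\begin{equation}\label{eq:laguerre}
e_s-e_s'=e_0+\dots+e_s,
\end{equation}
and they are orthonormal under a probability measure on $r+1$ points, the Gauss--Laguerre quadrature rule. Let $\nu$ be the product of this measure and the uniform measure on $\{-1,1\}$. Its support $\Omega$ is a finite set of \textit{types} $\omega=(\tau,v)$. Define one more function, $e_{r+1}(\omega)=v$. Then $e_0,\dots,e_{r+1}$ are orthonormal in $L^2(\nu)$. Put
\begin{equation}\label{eq:kernel}
K(\omega,\omega')=\sum_{s=0}^{r}e_{s+1}(\omega)e_s(\omega')-\sum_{s=0}^{r+1}e_s(\omega)e_s(\omega').
\end{equation}
As an operator on $L^2(\nu)$, $I+K$ acts by $e_0\mapsto e_1\mapsto\dots\mapsto e_r\mapsto v\mapsto0$. This is a truncation of the Laguerre shift associated with Hardy's averaging operator; compare \citet{bhs}.

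We give hidden types $\sigma_1,\dots,\sigma_h$ to a \textit{core} of $h\approx k$ leaders, and take $A_{ij}\approx p+qK(\sigma_i,\sigma_j)/h$. Up to scale and a small error, the joint moment of $\ell$ distinct core leaders is then
\[
F_\ell(\omega_1,\dots,\omega_\ell)=\sum_{i=1}^\ell\prod_{j\ne i}K(\omega_i,\omega_j)+\int\prod_{j=1}^\ell K(\omega,\omega_j)\,d\nu(\omega).
\]
The first term arises when one of these leaders is the hub, and the second when none is. The next lemma contains the cancellation on which the lower bound rests.

\begin{lemma}\label{lem:cancel}
We have $F_1=0$ and $F_2(\omega_1,\omega_2)=-v_1v_2$. For $\ell\le r$, integrating $F_\ell$ with respect to $\nu$ in all but one of its arguments gives zero.
\end{lemma}

\begin{proof}
The function $F_2$ is the kernel of $K+K^*+K^*K=(I+K)^*(I+K)-I$. The operator $I+K$ sends $v$ to zero and is an isometry on the orthogonal complement of $v$. This gives the formula for $F_2$.

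Next, $Ke_0=-\tau$. Put $u(\tau)=(-\tau)^{\ell-1}$. Integrating the symmetric function $F_\ell$ over $\omega_2,\dots,\omega_\ell$ gives $u+K^*(u-u')$. For $s\le r$ we have $K^*e_s=e_{s-1}-e_s$, with $e_{-1}=0$. By \eqref{eq:laguerre}, $K^*(e_s-e_s')$ telescopes to $-e_s$. Hence $u+K^*(u-u')=0$ for every polynomial $u$ of degree at most $r$. The case $\ell=1$ gives $F_1=0$.
\end{proof}

The core leaders will have hub probability exactly $c/k$. The remaining probability goes to the other leaders, by a device modeled on Helmert contrasts. For later use we allow a row $i=0$ that has no hub.

\begin{lemma}\label{lem:append}
Let $(\rho_0,\dots,\rho_k)$ be a probability vector and $W_m=\rho_0+\dots+\rho_m$. Let $0\le h\le k$ with $W_h>0$, and let $A_{ij}$ be given for $i,j\le h$. For $h<m\le k$, set
\[
A_{mj}=p\ \ (j<m),\qquad A_{mm}=1,\qquad A_{im}=p-\frac{q\rho_m}{W_{m-1}}\ \ (i<m),
\]
and suppose that these entries are nonnegative. Let $L$ be the likelihood ratio of the resulting mixture with respect to independent Bernoulli$(p)$ coordinates. Let $L^{\rm c}$ be that of the mixture of the rows $i\le h$ on the coordinates $j\le h$, with weights $\rho_i/W_h$. Put $L^{\rm c}=1$ if $h=0$. Then
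\[
L-1=W_h\,(L^{\rm c}-1)\prod_{m>h}(1+b_mx_m),\qquad b_m=-\frac{\alpha\rho_m}{W_{m-1}}.
\]
\end{lemma}

\subsection{A test that attains the lower bound}

Fix $\beta\in(1,2)$ and let $\eta=k^{-\epsilon/3}$. The test uses only the leaders' coordinates. It first equalizes their attendance by adding leaders to groups at random. This preserves both independence under the null model and the constraint $A_{ii}=1$ under the hub model.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item From the first $\lceil T_*/\log k\rceil$ groups, compute the attendance frequency of each leader $j$. Let $\hat p_j$ be the smaller of this frequency and $p$.
\item Take the next $N=\lceil\beta^2T_*\rceil$ groups. Independently for each group and each leader $j$, set $G_j=1$ with probability $(p-\hat p_j)/(1-\hat p_j)$, and otherwise leave it unchanged. Standardize to obtain $x^{(1)},\dots,x^{(N)}$.
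\item Reject the null model if $\max_{s,t}\big|\langle x^{(s)},x^{(t)}\rangle-k\,1(s=t)\big|>\eta k$.
\item Reject also if $\|Y\|>1+(\beta+1/\beta)/2$, where
\[
Y=-\frac1{\sqrt{kN}}\sum_{t=1}^N\big(x^{(t)}x^{(t)\top}\big)^\circ.
\]
\end{enumerate}

Step 4 looks for the eigenvalue supplied by Lemma \ref{lem:spike}. Step 3 detects the networks in which some hub forms unusual groups, which could distort the noise in $Y$. The next proposition shows that every network is caught by one of the two.

\begin{prop}\label{prop:spectrum}
Assume \eqref{eq:range}. Let $x^{(1)},\dots,x^{(N)}$ be independent standardized groups with a common law, where $N/T_*\to\beta^2$ and
\begin{equation}\label{eq:mean}
k\max_j\mu_j^2=o(\theta).
\end{equation}
The following statements hold with probability tending to one.
\begin{enumerate}[label=(\roman*)]
\item Under a null model, Step 3 does not reject and $\|Y\|\le2+o(1)$.
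\item Under an asymmetric hub model with $\min_i\rho_i\ge c/k$, either Step 3 rejects or $\|Y\|\ge\beta+1/\beta-o(1)$.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm:upper}
Assume \eqref{eq:range}. If $\liminf T/T_*>1$, then $\cR_T(\cH)\to0$. This is achieved in time polynomial in $k$ by Algorithm 1, for any $\beta\in(1,2)$ with $\beta^2<\liminf T/T_*$.
\end{thm}

We can restate the two theorems in terms of condition (ii) in Theorem 3 of \citet{zbw}, with their constant $c_0$ now allowed to grow.

\begin{cor}\label{cor:c0}
Let $k^\epsilon\le c_0\le(1-\epsilon)k$. Take the null models with $\pi_j\le c_0/k$ for all leaders. Take the hub models with $\rho_i=1/k$ and $A_{ij}\le c_0/k$ for all distinct leaders. For this testing problem, the conclusions about the risk in Theorems \ref{thm:lower} and \ref{thm:upper} hold with $T_*=kc_0^2/(1-c_0/k)^2$.
\end{cor}

\section{THE HUB MODEL WITH A NULL COMPONENT}\label{sec:null}

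\subsection{Model setup}

A group is now hubless with probability $\rho_0$, in which case the nodes attend independently with probabilities $A_{0j}=\pi_j$. For $\bar\rho\in[0,1)$, let $\cH(\bar\rho)$ be the class of such models with $\rho_0\le\bar\rho$ and, for $i=1,\dots,k$,
\begin{enumerate}[label=(\roman*)]
\item $\rho_i\ge(1-\rho_0)c/k$;
\item $\P(G_i=1)\le p$ and $\pi_i\le p$.
\end{enumerate}
Thus $\cH(0)=\cH$. The risk is defined as before. There are now $k+1$ components but only $k$ leaders, so the proof of Lemma \ref{lem:spike} no longer applies.

\subsection{A lower bound under the hub model with a null component}

\begin{thm}\label{thm:hide}
Assume \eqref{eq:range}. For all large $k$, some model in $\cH(\theta)$ with $\rho_0=\theta$ has exactly the distribution of a model in $\cN$. Consequently, $\cR_T(\cH(\bar\rho))=1$ for every $T$ and every $\bar\rho\ge\theta$.
\end{thm}

A small example shows the mechanism. Let $k=n=3$, and give weight $1/4$ to each row of
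\[
\begin{pmatrix}0&1/4&1/3\\ 1&1/4&1/3\\ 1/2&1&1/3\\ 1/2&1/2&1\end{pmatrix},
\]
where the top row is the null component. By Lemma \ref{lem:append}, $G$ is uniform on $\{0,1\}^3$. The same pattern works for every $k$, with $p=1/2$ and all weights equal to $1/(k+1)$.

Theorem 6 of \citet{zbw} excludes these models through conditions on the followers. If $n\ge k+2$, however, an arbitrarily small perturbation of two followers' columns satisfies those conditions. Their identifiability conditions alone therefore give no finite bound on the number of groups needed.

\subsection{A test for the hub model with a small null component}

The value $\theta$ in Theorem \ref{thm:hide} is optimal up to a logarithmic factor.

\begin{thm}\label{thm:robust}
Assume \eqref{eq:range} and $\bar\rho=o(\theta/\log k)$. If $\liminf T/T_*>1$, then $\cR_T(\cH(\bar\rho))\to0$. Both lower bounds of Theorem \ref{thm:lower} also hold for $\cH(\bar\rho)$.
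\end{thm}

To cancel the variance deficit, a null component this rare must have a mean far from that of the other groups. Its groups can then be found by a scan, which we add to Algorithm 1. The scan takes exponential time.

The consistency theory of \citet{zbw} takes $\rho_0$ of order $1/k$. For $\bar\rho$ of that order, Theorem \ref{thm:robust} applies whenever \eqref{eq:range} holds and $p=o(1/\log k)$. The example above shows that detection can be impossible at $p=1/2$.

\section{SUMMARY AND DISCUSSION}\label{sec:summary}

Under \eqref{eq:range}, the quantity $\theta$ governs the gap between the hub model and the null model in two ways. The worst-case number of groups needed to detect the hubs is $(1+o(1))k/\theta^2$. The fraction of hubless groups needed to hide them is $\theta$, up to a factor of order $\log k$.

Our lower bounds use uninformative or nearly uninformative followers. They do not conflict with the consistency theorems of \citet{zbw}, which assume that every leader attracts many nodes with a marked preference for that leader. They show what can be guaranteed when this assumption is dropped.

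Some lower bound on $p$ is necessary. A group with no leader rules out the asymmetric hub model, and such a group has probability at least $q^k$ under $\cN$. Hence any $T\gg q^{-k}$ is enough, and $q^{-k}$ is far below $T_*$ when $c\le kp\le\frac12\log k$. We have not determined the threshold when $kp$ grows more slowly than every power of $k$. The logarithmic gap between Theorems \ref{thm:hide} and \ref{thm:robust} also remains open.

\section*{Appendix}

The letter $C$ denotes constants that do not depend on $k$, and $k$ is taken large. Put $\kappa=\max(\alpha^2,\alpha^{-2})$, so that $x_j^2\le\kappa$. By \eqref{eq:range},
\[
\alpha^2\ge\epsilon,\qquad \kappa\le C\eta^3k,\qquad \theta\le\eta^3,\qquad k^{1+2\epsilon}\le T_*\le Ck^3.
\]
To prove a limit uniformly over a class, we consider an arbitrary sequence of models in the class and pass to subsequences as needed.

\begin{proof}[Proof of Lemma \ref{lem:append}]
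The likelihood ratio of row $i$ is $\prod_j(1+a_{ij}x_j)$. Put $U_m=\sum_{i\le m}\rho_i\prod_{j\le m}(1+a_{ij}x_j)$, so that $U_h=W_hL^{\rm c}$ and $U_k=L$. For $m>h$,
\[
U_m=U_{m-1}(1+b_mx_m)+\rho_m(1+\alpha x_m).
\]
Since $W_{m-1}b_m+\rho_m\alpha=0$, this gives $U_m-W_m=(U_{m-1}-W_{m-1})(1+b_mx_m)$. Now iterate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $K_0=\max(1,\max|K|)$, which depends only on $\epsilon$. We build the models around $p'=p-2K_0/k$. In this proof, $\alpha$, $x_j$ and $a_{ij}$ are defined with $p'$ in place of $p$, so that $c\alpha^2/k=(1+o(1))\theta$. The null hypothesis $\P_0$ has $\pi_j=p'$ for every leader. In all models the followers attend independently with probability $1/2$, and so they can be ignored.

\textit{The alternatives.} Let $h$ be the largest even integer not exceeding $k-k^{1-\epsilon/2}$. Choose integers $h_\omega$ with sum $h$ such that $|h_\omega-h\nu(\omega)|\le1$ and $h_{(\tau,1)}=h_{(\tau,-1)}$. Let $\sigma$ be uniform among the assignments of types to $1,\dots,h$ with these counts. For distinct $i,j\le h$, set
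\[
\rho_i=c/k,\qquad A_{ii}=1,\qquad A_{ij}=p'+(1-p')K(\sigma_i,\sigma_j)/h\in(0,p].
\]
Put $\rho_0=0$, divide the remaining hub probability equally among the leaders $m>h$, and complete $A$ by Lemma \ref{lem:append} with $p'$. For $m>h$ we have $1/k\le\rho_m\le k^{\epsilon/2-1}=o(p')$ and $W_{m-1}\ge c/2$. The new off-diagonal entries therefore lie in $(0,p]$, and
\begin{equation}\label{eq:bsmall}
\sum_{m>h}b_m^2\le C\alpha^2k^{\epsilon/2-1}\to0.
\end{equation}
Denote the two likelihood ratios in Lemma \ref{lem:append} by $L_\sigma$ and $L^{\rm c}_\sigma$.

The products $x_J=\prod_{j\in J}x_j$ are orthonormal under $\P_0$. In the core, $a_{ii}=\alpha$ and $a_{ij}=\alpha K(\sigma_i,\sigma_j)/h$. Expanding the products gives
\[
L^{\rm c}_\sigma-1=\sum_{\emptyset\ne J\subseteq\{1,\dots,h\}}(\alpha/h)^{|J|}f_\sigma(J)\,x_J,
\]
where
\[
f_\sigma(J)=\sum_{i\in J}\prod_{j\in J\setminus\{i\}}K(\sigma_i,\sigma_j)+\frac1h\sum_{i\le h,\ i\notin J}\ \prod_{j\in J}K(\sigma_i,\sigma_j).
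\]
For $|J|=\ell$ we have
\begin{equation}\label{eq:f}
|f_\sigma(J)|\le(\ell+1)K_0^\ell,\qquad f_\sigma(J)=F_\ell\big((\sigma_j)_{j\in J}\big)+O(1/k)\quad\text{if }\ell\le r.
\end{equation}
The mean of $x_j$ under the alternative is the coefficient of $x_j$ in $L_\sigma$. Since $F_1=0$, this coefficient is $O(\alpha/k^2)$ for $j\le h$, and it is zero for $j>h$. Every leader thus attends with probability $p'+O(k^{-2})\le p$, and all the alternatives belong to $\cH$.

\textit{Inner products.} Let $\sigma'$ be an independent copy of $\sigma$, and let $\Pi$ be the empirical distribution of the pairs $(\sigma_j,\sigma'_j)$, $j\le h$. Put
\[
\Delta=\Pi-\nu\otimes\nu,\qquad R=\frac1h\sum_{j\le h}v(\sigma_j)v(\sigma'_j),\qquad\vartheta=\alpha^2/h.
\]
Let $|\Delta|_\infty$ be the largest absolute entry of $\Delta$. By orthonormality,
\[
\E_0\big[(L^{\rm c}_\sigma-1)(L^{\rm c}_{\sigma'}-1)\big]=\sum_{\ell\ge1}\Gamma_\ell,\qquad\Gamma_\ell=\frac{\vartheta^\ell}{h^\ell}\sum_{|J|=\ell}f_\sigma(J)f_{\sigma'}(J).
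\]
By \eqref{eq:f}, $\Gamma_1=O(\vartheta/k^2)$, which is $O(\vartheta^2/k)$ because $k\vartheta\ge\epsilon$. Also $\sum_{\ell>r}|\Gamma_\ell|=O(\vartheta^{r+1})$, which is $O(\vartheta^2/k)$ because $\vartheta\le Ck^{-\epsilon}$ and $\epsilon(r-1)\ge1$.

For $2\le\ell\le r$, only a fraction $O(1/k)$ of the ordered $\ell$-tuples have a repeated index. Hence
\[
\Gamma_\ell=\frac{\vartheta^\ell}{\ell!}\left\{\int F_\ell(\omega_1,\dots,\omega_\ell)F_\ell(\omega_1',\dots,\omega_\ell')\prod_{j=1}^\ell d\Pi(\omega_j,\omega_j')+O(1/k)\right\}.
\]
For $\ell=2$, the integral equals $R^2$ by Lemma \ref{lem:cancel}. For $\ell\ge3$, substitute $\Pi=\nu\otimes\nu+\Delta$ and expand. By the same lemma, every term with at most one factor $\Delta$ vanishes. The integral is therefore $O(|\Delta|_\infty^2)$.

By Lemma \ref{lem:append}, $\E_0[L_\sigma L_{\sigma'}]-1=W_h^2\prod_{m>h}(1+b_m^2)\sum_\ell\Gamma_\ell$. Using \eqref{eq:bsmall} and $W_h\vartheta=c\alpha^2/k$, we obtain
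\[
0\le\E_0[L_\sigma L_{\sigma'}]\le1+(1+o(1))\frac{\theta^2}{k}\,\Xi,\qquad\Xi=\frac{hR^2}2+C\theta h|\Delta|_\infty^2+C,
\]
uniformly in $\sigma,\sigma'$. Let $\bar L$ be the likelihood ratio of the whole sample, averaged over $\sigma$. Then
\begin{equation}\label{eq:second}
\E_0\bar L^2=\E_{\sigma,\sigma'}\big(\E_0[L_\sigma L_{\sigma'}]\big)^T\le\E e^{\lambda_k\Xi},\qquad\lambda_k=(1+o(1))\,T/T_*.
\end{equation}

\textit{The exponential moment.} We claim that $\E e^{\lambda\Xi}$ stays bounded for each fixed $\lambda\in(0,1)$. Write $h=2g$, and let $s$ be the number of indices at which both signs are $+1$. Then $hR^2/2=(2s-g)^2/g$, and the value $s$ has probability
\[
\binom gs^2\Big/\binom{2g}g\le2\sqrt g\,\Big\{2^{-g}\binom gs\Big\}^2.
\]
For all $s$, we have $2^{-g}\binom gs\le e^{-(2s-g)^2/(2g)}$. For $|2s-g|\le g/2$, Stirling's formula gives the same bound with an extra factor $Cg^{-1/2}$. Thus
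\[
\E e^{\lambda hR^2/2}\le Cg^{-1/2}\sum_se^{-(1-\lambda)(2s-g)^2/g}+2\sqrt g\,(g+1)e^{-(1-\lambda)g/4}=O(1).
\]
Each count $h\Pi(\omega,\omega')$ is hypergeometric with mean $h\nu(\omega)\nu(\omega')+O(1)$. The inequality of \citet{hoeffding} for sampling without replacement gives
\[
\P\big(\sqrt h\,|\Delta|_\infty>u+C\big)\le2|\Omega|^2e^{-2u^2}.
\]
Since $\theta\to0$, it follows that $\E\exp(C'\theta h|\Delta|_\infty^2)$ stays bounded for every fixed $C'$. H\"older's inequality, with first exponent between $1$ and $1/\lambda$, proves the claim.

\textit{Conclusion.} In case (i), \eqref{eq:second} is bounded by a constant $C_1$. A test of size $a$ then has average power at most $\sqrt{C_1a}$, by the Cauchy--Schwarz inequality. Its risk is at least $\min\{1/2,1/(4C_1)\}$. In case (ii), Jensen's inequality gives $\E_0\bar L^2\le(\E e^{\Xi/2})^{2\lambda_k}\to1$. Hence $\E_0|\bar L-1|\to0$, and the minimax risk tends to one.
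\end{proof}

The upper bound uses the following known result. It combines Theorem 2.2 of \citet{bcsv}, the universality theorem of \citet{bvh}, and the formula of \citet{lehner}. The last two appear as Theorem 2.4 and equation (1.6) in \citet{bcsv}.

\begin{thmA}
Let $Y=B+\sum_tX_t$, where all matrices are real, symmetric and $k\times k$, $B$ is deterministic, and the $X_t$ are independent with mean zero. Put $S[H]=\E[(Y-B)H(Y-B)]$. Suppose that, for constants $C,a>0$,
\[
\|S[I]\|\le C,\qquad\|X_t\|\le Ck^{-a}\ \text{a.s.},\qquad\Var\tr(QY)\le Ck^{-a}
\]
for all $t$ and all real symmetric $Q$ with $\tr Q^2\le1$. Then $\lambda_{\max}(Y)-\Lambda(B)\to0$ in probability, where
\[
\Lambda(B)=\inf_{H\succ0}\lambda_{\max}\big(B+H^{-1}+S[H]\big).
\]
\end{thmA}

Theorem 2.7 of \citet{bcsv} evaluates $\Lambda(B)$ when $S[I]=I$ and $B$ has low rank. Our $B$ can have any rank, so we use the following variant.

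\begin{lemma}\label{lem:lehner}
Suppose that $\|S[I]-I\|\le\zeta$, $\|S[B]\|\le\zeta$ and $\lambda_{\max}(B)\ge b>1$, where $\zeta\le1/2$. Then $\Lambda(B)\ge(1-\zeta)(b+1/b)-2\zeta$.
\end{lemma}

\begin{proof}
Suppose that $H\succ0$ and $B+H^{-1}+S[H]\preceq\lambda I$. Let $s>0$ be the smallest eigenvalue of $S[H]$, with unit eigenvector $w$. Then $\lambda\ge b+s$, which is enough if $s\ge1/b$.

Otherwise, consider the positive linear functional $f(X)=w^*S[X]w/w^*S[I]w$, for which $f(I)=1$. We have $f(B)\ge-2\zeta$ and $f(S[H])\ge s$. By Jensen's inequality, $f(H^{-1})\ge1/f(H)\ge(1-\zeta)/s$. Therefore $\lambda\ge(1-\zeta)(s+1/s)-2\zeta$. Finally, $s+1/s\ge b+1/b$ because $s<1/b<1$.
\end{proof}

Call an event \textit{negligible} if its probability is at most $\exp(-k^{\epsilon/4})$ for large $k$.

\begin{lemma}\label{lem:quad}
Let $y$ have independent coordinates in $\{\alpha,-1/\alpha\}$, with $\E|y|^2\le Ck$. Let $H$ be symmetric with $\|H\|\le C$. Then the event $|y^\top Hy-\E y^\top Hy|>\eta k/2$ is negligible.
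\end{lemma}

\begin{proof}
We use the convex concentration inequality of \citet{talagrand}: a convex $1$-Lipschitz function of independent variables, each confined to an interval of length $l$, deviates from its mean by more than $u$ with probability at most $Ce^{-u^2/(Cl^2)}$.

First let $H\succeq0$ and $f(y)=|H^{1/2}y|$. With $l=2\sqrt\kappa$, we get $\P(|f-\E f|>u)\le Ce^{-u^2/(C\kappa)}$ and $\Var f\le C\kappa$. Also $\E f\le C\sqrt k$. When $|f-\E f|\le u$, we have $|f^2-\E f^2|\le u(u+C\sqrt k)+C\kappa$. This is at most $\eta k/4$ if $u$ is a small constant multiple of $\eta\sqrt k$. For this choice, $u^2/\kappa\ge k^{\epsilon/3}/C$. For general $H$, apply the bound to its positive and negative parts.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectrum}]
We regard a null model as a mixture with one component, whose mean is $\mu$. Since $x_j^2=1+(\alpha-1/\alpha)x_j$, condition \eqref{eq:mean} gives
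\begin{equation}\label{eq:diag}
\max_j|\E x_j^2-1|=o(\eta).
\end{equation}
Let $m_i$ be the mean of $|x|^2$ in component $i$. Call the model \textit{regular} if $|m_i-k|\le2\eta k$ and $|a_i|^2\le2\eta k$ for every $i$.

\textit{The inner products in Step 3.} A null model is regular by \eqref{eq:mean} and \eqref{eq:diag}. Under it, $\E|x^{(t)}|^2=k+o(\eta k)$, and $\E\langle x^{(s)},x^{(t)}\rangle=o(1)$ for $s\ne t$. Apply Lemma \ref{lem:quad} to each $x^{(t)}$ and to each concatenation $(x^{(s)},x^{(t)})$. A union bound shows that Step 3 rejects with probability tending to zero.

Now consider a hub model that is not regular. Any specified leader forms at least two groups with probability tending to one, since $N\rho_i\to\infty$. Suppose that $|m_i-k|>2\eta k$ for some $i$. In component $i$, the variance of $|x|^2$ is at most $\kappa m_i$. By Chebyshev's inequality, a group from this component satisfies $\big||x|^2-k\big|\le\eta k$ with probability at most $4\kappa m_i/(m_i-k)^2\le C\eta$. If there is no such $i$, then some $i$ has $|a_i|^2>2\eta k$ and $m_i\le2k$. By Lemma \ref{lem:quad}, two groups from this component have inner product above $\eta k$, outside a negligible event. In both cases Step 3 rejects with probability tending to one. From now on we assume that the model is regular.

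\textit{The variance of $Y$.} Put $B=\E Y=-\sqrt{N/k}\,M^\circ$, and note that $\sqrt{N/k}=(\beta+o(1))/\theta$. Since $M_{jj}\le\E x_j^2\le2$, we have $\|M\|\le2+\|B\|$.

Let $Q$ be symmetric with zero diagonal and $\tr Q^2\le1$. Write $x=a_z+\xi$, where $z$ is the component, and let $d_j=\Var(x_j\mid z)$. Then $d_j\le\kappa$ and $\E d_j\le2$. Also $\E|Qa_z|^2=\tr(QMQ)\le\|M\|$. Regularity and conditional independence give
\begin{gather*}
\E(a_z^\top Qa_z)^2\le2\eta k\|M\|,\qquad\E(\xi^\top Qa_z)^2\le\kappa\|M\|,\\
\E(\xi^\top Q\xi)^2=2\sum_{j\ne l}Q_{jl}^2\,\E d_jd_l\le4\kappa.
\end{gather*}
It follows that
\begin{equation}\label{eq:var}
\Var\tr(QY)=k^{-1}\Var(x^\top Qx)\le C\eta(1+\|B\|).
\end{equation}
Since $Y$ has zero diagonal, the resulting bound on $\Var\tr(QY)$ holds for every symmetric $Q$ with $\tr Q^2\le1$.

Under a null model, $\|B\|\le\sqrt{N/k}\,|\mu|^2=o(1)$. Suppose that a hub model has $\|B\|>3$. Choose a unit vector $w$ with $|w^\top Bw|=\|B\|$. By \eqref{eq:var} and Chebyshev's inequality, $|w^\top Yw|\ge\frac56\|B\|>\beta+1/\beta$ with probability tending to one. We may therefore assume that $\|B\|\le3$.

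\textit{The map $S$.} Let $D=\operatorname{diag}(x_j^2)$ and $Z=xx^\top-D$. Then
\[
S[H]=\big(\E[ZHZ]-M^\circ HM^\circ\big)/k,\qquad\|M^\circ\|\le C\theta.
\]
For a unit vector $w$ we have $Zw=\langle w,x\rangle x-Dw$. By \eqref{eq:diag},
\[
\E\langle w,x\rangle^2=1+O(\eta),\qquad\E|Dw|^2\le2\kappa.
\]
Because $B$ has zero diagonal, the mean of $x^\top Bx$ in component $i$ is $a_i^\top Ba_i=O(\eta k)$. Applying Lemma \ref{lem:quad} within each component, we find that
\[
|x|^2=k+O(\eta k),\qquad x^\top Bx=O(\eta k)
\]
outside a negligible event. All variables here are bounded by powers of $k$, so this event does not affect the following estimates. For $H\in\{I,B\}$, the Cauchy--Schwarz inequality gives
\[
w^\top\E[ZHZ]w=\E\big[\langle w,x\rangle^2\,x^\top Hx\big]+O(\sqrt{k\kappa}),
\]
uniformly in $w$. Since $\sqrt{k\kappa}\le C\eta k$, we conclude that
\begin{equation}\label{eq:S}
\|S[I]-I\|\le C\eta,\qquad\|S[B]\|\le C\eta.
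\end{equation}

\textit{The spectrum.} In each summand of $Y$, replace $Z$ by $Z\,1(|x|^2\le2k)$. With probability tending to one, $Y$ is unchanged. Its mean and covariance change by less than any negative power of $k$, so the estimates above persist. Since $\|Z\|\le|x|^2$, the centered summands now have norm at most $4\sqrt{k/N}\le C\theta$. Together with \eqref{eq:var} and \eqref{eq:S}, this shows that Theorem A applies to $Y$ and to $-Y$.

Under a null model, the choice $H=I$ gives $\Lambda(\pm B)\le2+o(1)$, which proves (i). Under a hub model, Lemma \ref{lem:spike} and \eqref{eq:mean} give $\lambda_{\max}(B)\ge\beta-o(1)$. By Lemma \ref{lem:lehner} and \eqref{eq:S}, $\Lambda(B)\ge\beta+1/\beta-o(1)$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The algorithm uses $(\beta^2+o(1))T_*\le T$ groups, a number polynomial in $k$. Let $p_j=\P(G_j=1)\le p$ and $T_0=\lceil T_*/\log k\rceil$. Since $pT_0\ge\log k$, Bernstein's inequality and a union bound give
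\[
\max_j|\hat p_j-p_j|\le C\sqrt{p\log k/T_0}
\]
with probability tending to one. Condition on such an outcome of Step 1.

Step 2 turns a null model into a null model, and a hub model into a hub model with the same $\rho$. The new attendance probability of leader $j$ is $p+q(p_j-\hat p_j)/(1-\hat p_j)$. Therefore
\[
k\max_j\mu_j^2\le Ck\log k/T_0\le C\theta^2\log^2k=o(\theta).
\]
Proposition \ref{prop:spectrum} now applies, and the cutoff in Step 4 lies strictly between $2$ and $\beta+1/\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:c0}]
Take $c=1$, which forces $\rho_i=1/k$. For the lower bound, use Theorem \ref{thm:lower} with $p=c_0/k$. For the upper bound, every leader attends with probability at most $(c_0+1)/k$. Use Theorem \ref{thm:upper} with this value of $p$ and with $\epsilon/2$ in place of $\epsilon$. The ratio of the two thresholds tends to one.
\end{proof}

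\begin{proof}[Proof of Theorem \ref{thm:hide}]
Put $\rho_0=\theta$ and $\rho_m=(1-\theta)c/k$ for $1\le m\le k/2$. Divide the remaining probability equally among the other leaders, whose weights then lie between $(1-\theta)/k$ and $2/k$. For $m\le k/2$, we have $q\rho_m/W_{m-1}\le qc/(k\theta)=p$. For $m>k/2$, we have $W_{m-1}\ge c/4$, so $q\rho_m/W_{m-1}\le8/(ck)\le p$.

Lemma \ref{lem:append} therefore applies with $h=0$ and gives $L=1$. Every leader attends with probability $p$, and $\pi_m=A_{0m}\le p$. Let every follower attend with probability $1/2$ in every component. The resulting model is in $\cH(\theta)$, and its distribution is in $\cN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
The lower bounds follow from $\cH\subseteq\cH(\bar\rho)$. For the upper bound, choose $\beta$ as in Theorem \ref{thm:upper}. Let $\mathcal W$ consist of the $(2k+1)^k$ vectors whose coordinates are integer multiples of $\kappa^{-1/2}/k$ in $[-\kappa^{-1/2},\kappa^{-1/2}]$. Run Algorithm 1, and reject also if
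\[
\Psi=\max_{w\in\mathcal W}\sum_{t=1}^N\big(\langle w,x^{(t)}\rangle-2|w|^2-\log N\big)_+>2k\log k.
\]
As in the proof of Theorem \ref{thm:upper}, we condition on an outcome of Step 1 for which \eqref{eq:mean} holds. Then \eqref{eq:diag} holds as well. All notation below refers to the groups after Step 2.

\textit{The null model.} For $w\in\mathcal W$ we have $|w_jx_j|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E e^{w_jx_j}\le\exp\big(w_j\mu_j+\tfrac32w_j^2\big)\le\exp\big(\mu_j^2/2+2w_j^2\big).
\]
Hence $\E\exp(\langle w,x\rangle-2|w|^2)\le2$, and the exponential of each summand in $\Psi$ has mean at most $1+2/N$. Markov's inequality and a union bound give
\[
\P(\Psi>2k\log k)\le e^2(2k+1)^kk^{-2k}\to0.
\]
By Proposition \ref{prop:spectrum}(i), the size of the combined test tends to zero.

\textit{The alternative.} After Step 2, each leader attends a hubless group with probability at most $2p$. So the standardized mean $a_0$ of the null component satisfies $|a_{0j}|\le1/\alpha$ and $|a_0|^2\le c/\theta$. Moreover, $\E(x_j^2\mid z=0)\le C$. Passing to a subsequence, we are in one of two cases.

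\textit{Case 1: $\rho_0|a_0|^2\ge c_1\theta$ for a constant $c_1>0$.} Then $|a_0|^2/\log k\to\infty$ by the assumption on $\bar\rho$, and $N\rho_0\ge c_1N\theta^2/c\to\infty$. Let $s=\epsilon/4$. Since $\alpha^2\ge\epsilon$, we have $s|a_{0j}|\le\kappa^{-1/2}$. Hence some $w\in\mathcal W$ satisfies $|w-sa_0|^2\le1/k$.

For a hubless group, $\langle w,x\rangle-2|w|^2-\log N$ has mean $(s-2s^2+o(1))|a_0|^2$ and variance at most $C|a_0|^2$. It therefore exceeds $s|a_0|^2/2$ with probability tending to one. It follows that, with probability tending to one, at least $N\rho_0/2$ summands exceed this value. Then
\[
\Psi\ge sc_1N\theta/4\ge k^{1+\epsilon}/C,
\]
and the test rejects.

\textit{Case 2: $\rho_0|a_0|^2=o(\theta)$.} Condition on which groups are hubless. The others number $(1-o_p(1))N$. They are independent draws from an asymmetric hub model with weights at least $c/k$ and mean $(\mu-\rho_0a_0)/(1-\rho_0)$. This mean satisfies \eqref{eq:mean}, because $k\rho_0^2/\alpha^2=c\rho_0^2/\theta=o(\theta)$. Proposition \ref{prop:spectrum}(ii) thus applies to these groups. If Step 3 rejects on them, it also rejects on the full sample.

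It remains to show that the contribution of the hubless groups to $Y$,
\[
Y_0=-\frac1{\sqrt{kN}}\sum_t1(z^{(t)}=0)\big(x^{(t)}x^{(t)\top}\big)^\circ,
\]
has norm $o_p(1)$. Here we no longer condition on the labels. First, $\|\E Y_0\|\le\sqrt{N/k}\,\rho_0|a_0|^2=o(1)$. By Lemma \ref{lem:quad}, we may truncate the hubless groups at $|x|^2\le Ck$, as before. The summands of $Y_0$ then have norm at most $C\theta$. For a unit vector $w$, the truncated $Z$ satisfies
\[
\E(|Zw|^2\mid z=0)\le Ck\,\E(\langle w,x\rangle^2\mid z=0)+C\kappa\le Ck(1+|a_0|^2).
\]
Therefore $\|\E(Y_0-\E Y_0)^2\|\le C\rho_0(1+|a_0|^2)\le C\theta$.

The matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp} states that a sum $X$ of independent centered symmetric $k\times k$ matrices, each of norm at most $l$, satisfies $\E\|X\|\le C(\sqrt{\|\E X^2\|\log k}+l\log k)$. It gives
\[
\E\|Y_0-\E Y_0\|\le C\big(\sqrt{\theta\log k}+\theta\log k\big)\to0.
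\]
Hence Step 3 or Step 4 rejects with probability tending to one.
\end{proof}

\end{document}
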